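\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\title{Neural Collapse in Multi-Marginal Inverse Optimal Transport\\
Via Three Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Optimal Transport (OT) methods for contrastive learning fit an entropic
transport plan to a target coupling. In the Neg-MMIOT-CL method of Nguyen, Nguyen,
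Ishwar and Aeron, the target is uniform on anchor-positive-negative triplets. Their
main theorem states that, for balanced classes and a linear cost, Neural Collapse onto
a simplex Equiangular Tight Frame minimizes the loss. Its proof passes through
convexity in the cost tensor, group averaging, a rank relaxation, and a classification
of invariant configurations. We give a short direct proof that needs none of these.
The triplets split into three sets on which the unknown transport potentials have the
same average. Jensen's inequality, together with the fact that the plan has total mass
one, then gives the optimal loss in closed form. The equality case shows in addition
that \emph{every} minimizer exhibits Neural Collapse, whenever the dimension is large
enough to contain the simplex.
\end{abstract}

\section{Introduction}
Contrastive learning (CL) trains an encoder to place each anchor nearer to its
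positive samples than to its negative samples. For several standard losses with
balanced classes, the best arrangement is known: each class shrinks to a point, and
these points form a simplex Equiangular Tight Frame (ETF). This geometry is called
Neural Collapse (NC) \cite{papyan}. When the loss is an explicit function of inner
products, its optimality can be proved by Jensen's inequality \cite{graf,jiang}.

Losses based on inverse OT \cite{shi} are not explicit, because evaluating them
requires solving a transport problem. Nguyen, Nguyen, Ishwar and Aeron \cite{nnia}
introduced a three-marginal loss of this kind, Neg-MMIOT-CL, and proved that it too is
minimized by NC \cite[Theorem~3.4]{nnia}. Most of their proof is a reduction to
configurations so symmetric that the transport problem can be solved by hand.

This paper shows that \emph{the reduction can be omitted}. Three averages of the
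logarithm of the plan suffice to bound the loss, and their differences are explicit
for every configuration. The \textbf{main contributions} are as follows.
\begin{enumerate}[leftmargin=*]
\item We prove the theorem of \cite{nnia} at full strength by a direct estimate
(Theorem~\ref{thm:main}). From OT we need only the textbook form of an entropic plan
(Lemma~\ref{lem:plan}), which \cite{nnia} also uses and whose proof we include.
\item The same estimate shows that there are no other minimizers
(Proposition~\ref{prop:unique}). It also applies unchanged when the plan is computed
by finitely many Sinkhorn updates.
\end{enumerate}

\noindent\textbf{Related work:} Our argument combines the Jensen method of
\cite{graf,jiang} with a partition of the triplets taken from \cite{nnia}.
Appendix~\ref{app:related} gives the source of each ingredient and compares the two
proofs.

\section{Contrastive learning via multi-marginal inverse OT}
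\noindent\textbf{Notation:} Let $\cT$ be the set of ordered triplets of distinct
elements of $[N]:=\{1,\dots,N\}$. Let $\Pi$ be the convex set of probability mass
functions (PMFs) on $\cT$ whose three marginals are uniform. For nonempty
$\cS\subseteq\cT$, we write $\E_\cS$ for the average over $(i,j,k)\in\cS$. We call
$\cS$ \emph{regular} if, in each of the three positions, all $N$ indices occur equally
often; equivalently, the uniform PMF on $\cS$ lies in $\Pi$. The set $\cT$ is regular.
Finally, $\KL(P\|Q):=\sum P\log(P/Q)$ and $H(P):=-\sum P(\log P-1)$, with
$0\log0=0$.

\paragraph{Problem Setting:} Samples $x_1,\dots,x_N$ have labels $y_i\in[K]$ and
unit-norm features $z_i=f^\theta(x_i)\in\mathbb{R}^d$. We write $Z=(z_1,\dots,z_N)$,
and $\mu_p$ for the mean feature of class $p$.

\subsection{Neg-MMIOT-CL: review}
The target coupling $\tilde P$ is the uniform PMF on the admissible triplets
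\[
\cA:=\{(i,j,k)\in\cT:\ y_i=y_j\neq y_k\}.
\]
Fix $\varepsilon,\tau>0$ and a cost-shaping function $\psi$. A triplet in $\cT$ has
cost $C_{ijk}:=\psi(\langle z_i,z_j-z_k\rangle/\tau)$, and the loss is
\begin{equation}\label{eq:loss}
\cL(Z):=\KL(\tilde P\,\|\,P^C),\qquad
P^C:=\argmin_{P\in\Pi}\big[\langle C,P\rangle-\varepsilon H(P)\big].
\end{equation}
In \cite{nnia}, triplets with a repeated index are given infinite cost, which is the
same as restricting plans to $\cT$. As in their theorem, we take $\psi(t)=-t$. This
covers every strictly decreasing affine $\psi$, since an additive constant does not
affect $P^C$ and the slope can be absorbed into $\tau$. Define the \emph{margin} and
its Gibbs PMF on $\cT$ by
\[
m_{ijk}:=-\frac{C_{ijk}}{\varepsilon}
=\frac{\langle z_i,z_j\rangle-\langle z_i,z_k\rangle}{\varepsilon\tau},
\qquad
G_{ijk}:=\frac{e^{m_{ijk}}}{\sum_{\cT}e^{m}}.
\]

\subsection{Three types of triplets}
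We partition $\cT$ into $\cA$, its mirror image, and the rest:
\[
\cB:=\{(i,k,j):(i,j,k)\in\cA\},\qquad \cR:=\cT\setminus(\cA\cup\cB).
\]
In a triplet of $\cR$, the samples $j$ and $k$ are either both inside or both outside
the class of $i$.

\section{Optimal Representation Geometry Analysis}
We work under the three assumptions of \cite{nnia}. All proofs are in
Appendix~\ref{app:proofs}.

\medskip
\noindent\textbf{A1: Balanced classes.} Each class has $b$ samples, so $N=bK$. We take
$b,K\ge2$, since otherwise $\cA$ is empty and the loss is undefined.

\smallskip
\noindent\textbf{A2: Unconstrained features.} The loss is minimized over all
$N$-tuples $Z$ of unit vectors in $\mathbb{R}^d$.

\smallskip
\noindent\textbf{A3: Dimension.} $d\ge K-1$.

\medskip
We first record the standard description of an entropic plan \cite{csiszar,benamou}.

\begin{lemma}\label{lem:plan}
$P^C$ is the unique minimizer of $\KL(P\|G)$ over $P\in\Pi$. It is positive on $\cT$,
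and there are potentials $u,v,w\in\mathbb{R}^N$ such that
\begin{equation}\label{eq:scaling}
\log P^C_{ijk}=m_{ijk}+u_i+v_j+w_k\qquad\text{for all }(i,j,k)\in\cT.
\end{equation}
\end{lemma}

\noindent\textbf{Remark:} We never need to compute the potentials. The sets $\cA$,
$\cB$ and $\cR$ are regular, so the potentials add the same constant to the average of
$\log P^C$ on each. The condition $\sum P^C=1$ bounds that constant, and the following
theorem results.

\begin{theorem}\label{thm:main}
Assume A1 and A2, let $\psi(t)=-t$, and put
\[
\Phi(t):=\log\Big(1+\frac{|\cR|}{|\cA|}\,e^{-t}+e^{-2t}\Big),\qquad
\delta^*:=\frac{K}{(K-1)\,\varepsilon\tau}.
\]
In every dimension, every $Z$ satisfies $\cL(Z)\ge\Phi(\delta^*)$. Equality holds if
$Z$ exhibits Neural Collapse, that is:
\begin{enumerate}[leftmargin=*]
\item Class collapse: $z_i=\mu_{y_i}$ for all $i$.
\item Simplex ETF: $\|\mu_p\|=1$ for all $p$, $\sum_p\mu_p=0$, and
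$\langle\mu_p,\mu_q\rangle=-\frac1{K-1}$ for all $p\ne q$.
\end{enumerate}
Such configurations have a Gram matrix of rank $K-1$, and they exist exactly when A3
holds. Hence they are global minimizers of \eqref{eq:loss} for every $d\ge K-1$.
\end{theorem}

\paragraph{Remarks.} This contains \cite[Theorem~3.4]{nnia}. The rank in that
statement is attributed to the cost tensor; as its proof shows, it is the rank of the
Gram matrix that generates the tensor. The optimal value is explicit, since
$|\cA|=N(b-1)(N-b)$ and $|\cR|=N(N-1)(N-2)-2|\cA|$.

\medskip
The theorem of \cite{nnia} asserts that \emph{some} minimizer exhibits NC. The next
result is not needed for that assertion, but follows quickly from the same proof.

\begin{proposition}\label{prop:unique}
Under A1--A3 with $\psi(t)=-t$, every global minimizer of \eqref{eq:loss} exhibits
Neural Collapse.
\end{proposition}

\paragraph{Remarks.} In practice $P^C$ is approximated by Sinkhorn updates, which
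start from $e^m$ and rescale one marginal at a time to be uniform. Both results remain
true after any fixed positive number of updates. Indeed, the lower bound and its
equality analysis use only that the plan is a PMF of the form \eqref{eq:scaling},
which holds after every update. At an NC configuration we show that $G\in\Pi$, so
every update returns $G=P^C$.

\section{Conclusion}
The optimality of Neural Collapse for Neg-MMIOT-CL follows from Jensen's inequality on
three regular sets of triplets. Class balance makes the sets regular, and the linear
cost makes the margin antisymmetric. Imbalanced classes and non-affine $\psi$ lie
outside the theorem of \cite{nnia}, and our argument does not address them.

\appendix
\numberwithin{equation}{section}

\section{Related work and further discussion}\label{app:related}
\begin{enumerate}[leftmargin=*]
\item \textbf{Optimal geometry of contrastive losses:} Graf et al.\ \cite{graf} apply
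Jensen's inequality on sets defined by the labels, reduce the supervised contrastive
loss to sums of inner products, and recover the simplex from the equality conditions.
We follow that strategy. Step~2 below is the class-mean computation in the proof of
\cite[Theorem~2]{jiang}. The losses in these papers involve no transport problem.

\item \textbf{Entropic and inverse OT:} Lemma~\ref{lem:plan} is classical
\cite{csiszar,benamou}. That potentials have the same mean under all couplings is the
basic identity of OT duality. Duality underlies the convex formulation of inverse OT
in \cite{ma}, and \cite{nnia} applies this identity to $\tilde P$ and $P^C$ to prove
convexity.
\end{enumerate}

\paragraph{Differences from the original proof.} The proof in \cite{nnia}, the only
earlier one that we know, has four stages:
\begin{enumerate}[label=(\roman*)]
\item the loss is convex in the cost tensor (their Lemma~3.1);
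\item the plan is equivariant under permutations that respect the classes, so
averaging the cost over this group does not increase the loss (their Lemma~3.2);
\item after relaxing to $d\ge N$, the averaged cost is realizable, and a case analysis
shows that its features have one within-class and one between-class inner product
(their Lemma~3.3);
\item the plan is computed and the loss is minimized on this two-parameter family
(their Lemma~C.1).
\end{enumerate}
The partition $\cA,\cB,\cR$ and the three-term expression behind $\Phi$ come from
stage~(iv), where they describe a cost that takes just three values. Our observation is
that all three sets are regular, so the same expression is a lower bound for
\emph{arbitrary} features. This is Step~1 below, and it replaces stages (i)--(iii).
Steps~2 and~3 do the work of stage~(iv).

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:plan}}
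\begin{proof}
On PMFs, $\langle C,P\rangle-\varepsilon H(P)$ equals $\varepsilon\,\KL(P\|G)$ plus a
constant. This function is continuous and strictly convex. The set $\Pi$ is compact
and convex, and contains the uniform PMF $U$ on $\cT$. So there is a unique minimizer
$P$. On moving from $P$ to $(1-t)P+tU$, a zero entry of $P$ changes the divergence by
$|\cT|^{-1}t\log t+O(t)$, and a positive entry changes it by $O(t)$. A zero entry would
thus contradict minimality for small $t>0$. Hence $P>0$, and Lagrange multipliers for
the linear marginal constraints give $\log(P_{ijk}/G_{ijk})+1=u_i+v_j+w_k$. Absorbing
constants into $u$ gives \eqref{eq:scaling}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix any $Z$. Write $P:=P^C$, and let $\delta:=\E_\cA\,m$ be the average admissible
margin.

\medskip
\noindent\emph{Step 1: $\cL(Z)\ge\Phi(\delta)$.}
Every index occurs $(b-1)(N-b)$ times in each position of $\cA$. So $\cA$ and $\cB$
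are regular, and so is $\cR$, by subtracting their counts from those of $\cT$. (The
set $\cR$ is nonempty because $N-b\ge2$.) Therefore $u_i+v_j+w_k$ has the same average
$c:=\frac1N\sum_i(u_i+v_i+w_i)$ on all three sets.

Swapping $j$ and $k$ negates $m$, exchanges $\cA$ with $\cB$, and preserves $\cR$.
Thus \eqref{eq:scaling} gives
\begin{equation}\label{eq:averages}
\E_\cA\log P=c+\delta,\qquad \E_\cR\log P=c,\qquad \E_\cB\log P=c-\delta.
\end{equation}
In particular, $\cL(Z)=-\log|\cA|-(c+\delta)$. Apply Jensen's inequality
$\sum_\cS P\ge|\cS|\exp(\E_\cS\log P)$ to each of the three sets:
\begin{equation}\label{eq:jensen}
1=\sum_\cT P\ \ge\ |\cA|\,e^{c+\delta}+|\cR|\,e^{c}+|\cA|\,e^{c-\delta}
\ =\ e^{\Phi(\delta)-\cL(Z)}.
\end{equation}

\noindent\emph{Step 2: $\delta\le\delta^*$.}
Each pair $(i,k)$ with different labels extends to exactly $b-1$ triplets of $\cA$.
Since the classes are balanced and $\|\mu_p\|\le1$,
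\[
\E_\cA\langle z_i,z_k\rangle
=\frac{\sum_{p\ne q}\langle\mu_p,\mu_q\rangle}{K(K-1)}
=\frac{\|\sum_p\mu_p\|^2-\sum_p\|\mu_p\|^2}{K(K-1)}\ \ge\ -\frac1{K-1}.
\]
Together with $\langle z_i,z_j\rangle\le1$, this gives $\delta\le\delta^*$. As $\Phi$
is decreasing, $\cL(Z)\ge\Phi(\delta)\ge\Phi(\delta^*)$.

\medskip
\noindent\emph{Step 3: NC attains the bound.}
If $Z$ exhibits NC, then $m$ equals $\delta^*,0,-\delta^*$ on $\cA,\cR,\cB$
respectively. So $G$ is a mixture of the uniform PMFs on these regular sets. Hence
$G\in\Pi$, and $P=G$ by Lemma~\ref{lem:plan}. Since $P$ is constant on each set,
\eqref{eq:jensen} is an equality, and $\cL(Z)=\Phi(\delta^*)$.

Finally, the Gram matrix of a simplex ETF is
$\frac K{K-1}\big(I_K-\frac1K\mathbf 1\mathbf 1^\top\big)$, which has rank $K-1$. So
the features of an NC configuration span exactly $K-1$ dimensions. Conversely, the
vectors $\mu_p=\sqrt{K/(K-1)}\,\big(e_p-\frac1K\mathbf 1\big)$ form a simplex ETF in
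the hyperplane $\mathbf 1^\perp\subset\mathbb{R}^K$, which embeds isometrically in
$\mathbb{R}^d$ for every $d\ge K-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unique}}
\begin{proof}
A minimizer has $\cL(Z)=\Phi(\delta^*)$. Since $\Phi$ is strictly decreasing, equality
holds in Steps~1 and~2. Equality in Step~2 forces $\sum_p\mu_p=0$ and
$\langle z_i,z_j\rangle=1$ within each class, so each class collapses to a unit
vector. Equality in \eqref{eq:jensen} forces $\log P$ to be constant on $\cA$ and on
$\cB$, with the values in \eqref{eq:averages}.

Given $j,k$ with different labels, choose $i\ne j$ in the class of $j$. Then
$(i,j,k)\in\cA$ and $z_i=z_j$, so \eqref{eq:scaling} gives
\[
2\delta^*=\log P_{ijk}-\log P_{ikj}
=\frac{2\,(1-\langle z_j,z_k\rangle)}{\varepsilon\tau}+(v_j-w_j)-(v_k-w_k).
\]
Adding the same identity for the pair $(k,j)$ cancels the potentials and leaves
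$\langle z_j,z_k\rangle=1-\varepsilon\tau\delta^*=-\frac1{K-1}$.
\end{proof}

\end{document}
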